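# Almost everywhere convergence of best approximations by Heaviside perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $f\in\mathcal L_2([0,1]^d)$ is known to have a best approximation $g_n$ by linear combinations of $n$ characteristic functions of half-spaces. It is shown that $g_n\to f$ almost everywhere when $d=1$. For each $d\ge2$, however, a generic continuous function has unique best approximations, and these are unbounded above and below at almost every point. Further, for $d\ge 2$, convergence almost everywhere along a lacunary set $W$ of widths holds for all $f$ if and only if the number of elements of $W$ in $[t,t^2]$ is bounded independently of $t$. Thus squaring the number of hidden units at each step restores convergence, while doubling it does not.

**Keywords.** Best approximation, almost everywhere convergence, Heaviside perceptron networks, plane waves, rearranged Fourier series.

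## 1 Introduction

For most activation functions in use, the networks of a fixed size do not form a closed subset of $\mathcal L_p$, so an optimal network need not exist [11]. Heaviside perceptron networks with one hidden layer are an exception. Kainen, Kůrková, and Vogt [5] proved that those with $n$ hidden units form an approximatively compact subset of $\mathcal L_p([0,1]^d)$ for $p\in[1,\infty)$. Hence every square-integrable $f$ has a sequence $g_1,g_2,\dots$ of least squares approximations. This sequence is a nonlinear counterpart of the partial sums of a Fourier series.

The rate at which $g_n$ tends to $f$ in norm has been studied extensively (see, e.g., [8], [9], [13]). Here we ask whether $g_n(\mathbf x)$ tends to $f(\mathbf x)$ for almost every input $\mathbf x$. This question appears not to have been considered.

We show that the answer is positive for one input. For two or more inputs it is negative, even for continuous $f$. We also determine how fast the number of hidden units has to grow for convergence to be guaranteed: the approximations with $2^{2^j}$ units converge almost everywhere for every $f$, while those with $2^j$ units diverge almost everywhere for a generic continuous $f$. The closest precedents are the theorems of Körner [6], [7] on Fourier series summed in decreasing order of their coefficients. They are compared with our results in Section 5.

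## 2 Perceptron networks and plane waves

Let $\vartheta$ be the characteristic function of $[0,\infty)$. Following [5], we write $H_d$ for the set of functions $\vartheta(\mathbf v\cdot\mathbf x+b)$ on $[0,1]^d$, where $\mathbf v\in\mathbb R^d$ and $b\in\mathbb R$. The real linear combinations of $n$ such functions form the set $span_nH_d$, and we call $n$ the *width*. Note that the constant $1$ belongs to $H_d$.

Functions that agree almost everywhere (a.e.) are identified. Lebesgue measure is denoted by $\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2([0,1]^d)$. Set
$$E_n(f)=\inf\{\|f-g\|:g\in span_nH_d\}.$$
By [5, Theorem 3.1] the infimum is attained. Throughout, $g_n$ denotes any element attaining it, i.e., a *best approximation* of $f$.

An infinite set $W$ of positive integers is *lacunary* if the ratios of its consecutive elements are bounded below by some $q>1$. We call $W$ *thin* if
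$$\sup_{t\ge1}\ card\,(W\cap[t,t^2])<\infty .$$

We write $e(t)=\exp(2\pi it)$ and take Fourier transforms with respect to $e(\xi\cdot\mathbf x)$. The letter $C$ stands for constants that depend at most on $d$.

The first lemma converts trigonometric plane waves into perceptrons. It uses independent random rounding, in the manner of Maurey's sampling argument (cf. [8]).

**Lemma 2.1** *Let $u(\mathbf x)=\sum_{\xi\in\Xi}c_\xi e(\xi\cdot\mathbf x)$, where $\Xi\subset\mathbb R^d$ is finite, $|\xi|\le T$ for $\xi\in\Xi$, and $T\ge1$. For each positive integer $A$ there is $N\le CAT\,card\,\Xi$ such that $E_N(\mathrm{Re}\,u)\le\|c\|_{\ell_2}/A$.*

**Proof.** Write $\mathrm{Re}\,u=\sum|c_\xi|\phi_\xi$ with $\phi_\xi(\mathbf x)=\cos(2\pi\xi\cdot\mathbf x+b_\xi)$. Let $Y_\xi$ be independent and uniformly distributed on $[0,1)$, and put $s_\xi=\lfloor A\phi_\xi+Y_\xi\rfloor/A$. On the cube, $s_\xi$ is a step function of $\xi\cdot\mathbf x$ with at most $CAT$ pieces. It is therefore a combination of that many elements of $H_d$.

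At each point the errors $s_\xi-\phi_\xi$ are independent, have mean zero, and are at most $1/A$ in modulus. So the expectation of $\|\sum|c_\xi|(s_\xi-\phi_\xi)\|^2$ is at most $\|c\|_{\ell_2}^2/A^2$. □

In particular, $E_n(f)\to0$ for every $f$. We shall apply Lemma 2.1 to truncated Fourier series of step functions.

**Lemma 2.2** *Let $A,B$ be positive integers. Let $v$ be a $\mathbb Z^d$-periodic complex function, constant on each cube $(\mathbf l+[0,1)^d)/B$, $\mathbf l\in\mathbb Z^d$, and put*
$$v^\#(\mathbf k)=B^{-d}\sum_{\mathbf l\in\{0,\dots,B-1\}^d}v(\mathbf l/B)\,e(-\mathbf k\cdot\mathbf l/B).$$
*Then the Fourier coefficients of $v$ satisfy $|\hat v(\mathbf k)|\le|v^\#(\mathbf k)|$ and $\sum_{|\mathbf k|_\infty>AB}|\hat v(\mathbf k)|^2\le (d/A)\|v\|^2$.*

**Proof.** Integration gives $|\hat v(\mathbf k)|^2=|v^\#(\mathbf k)|^2\prod_j s(k_j/B)$, where $s(t)=(\sin\pi t/\pi t)^2$. The function $|v^\#|^2$ is $B$-periodic in each variable, and its sum over a period is $\|v\|^2$. For each $t$ we have $\sum_{l\in\mathbb Z}s(t+l)=1$, and the terms with $|t+l|>A$ contribute at most $2\pi^{-2}(A^{-2}+A^{-1})\le1/A$. Summing over each residue class modulo $B$ proves the lemma. □

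## 3 Convergence of best approximations

Since $g_n\to f$ in norm, some subsequence converges a.e., but that subsequence may depend on $f$. The following theorem gives sets of widths that serve all $f$ at once.

**Theorem 3.1** *Let $f\in\mathcal L_2([0,1]^d)$, and let $g_n$ be any best approximations of $f$.*

*(i) If $d=1$, then $g_n\to f$ a.e.*

*(ii) If $d$ is arbitrary and $W$ is thin, then $g_n\to f$ a.e. as $n\to\infty$ in $W$.*

**Proof.** Write $E_n=E_n(f)$ and assume $\|f\|\le1$.

(i) The function $g_n$ is constant on each member of a partition of $[0,1]$ into at most $n+1$ intervals. Let $f_n$ be obtained by averaging $f$ over these intervals. Then $f_n\in span_{n+1}H_1$, so
$$\|f_n-g_n\|^2=E_n^2-\|f-f_n\|^2\le E_n^2-E_{n+1}^2 .$$
These numbers are summable, and hence $f_n-g_n\to0$ a.e.

Let $x$ be a Lebesgue point of $f$ that is not a partition point for any $n$. Let $\omega(\delta)$ be the supremum of the averages of $|f-f(x)|$ over intervals of length at most $\delta$ containing $x$. If the partition interval containing $x$ has length at most $\delta$, then $|f_n(x)-f(x)|\le\omega(\delta)$. Otherwise it has a subinterval of length $\delta$ containing $x$, and averaging over that subinterval gives
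$$|f_n(x)-f(x)|\le\omega(\delta)+\delta^{-1/2}E_n .$$
Let $n\to\infty$ and then $\delta\to0$.

(ii) Let $B$ be the power of two with $n^3\le B<2n^3$, and let $\Pi_n$ denote averaging over the dyadic cubes of side $1/B$. Put $v_n=\Pi_n(f-g_n)$, so that $\|v_n\|\le1$.

Truncate the Fourier series of $v_n$ using Lemma 2.2 with $A=n^2$, and then apply Lemma 2.1 with $A=n$. This approximates $v_n$ within $C/n$ by a network of width at most $Cn^{5d+6}$. Add this network to $g_n$. With $s=5d+7$ we obtain, for large $n$,
$$E_{n^s}\le\|f-g_n-v_n\|+C/n=(E_n^2-\|v_n\|^2)^{1/2}+C/n .$$
Therefore
$$\|v_n\|^2\le E_n^2-E_{n^s}^2+C/n. \tag{1}$$

Because $W$ is thin, the intervals $[n,n^s)$, $n\in W$, have bounded overlap, and $\sum_{n\in W}1/n<\infty$. So (1) is summable over $W$, and $v_n\to0$ a.e. along $W$.

A hyperplane meets at most $CB^{d-1}$ of the dyadic cubes. Thus $\Pi_ng_n=g_n$ outside a set of measure at most $Cn/B\le C/n^2$. By the Borel–Cantelli lemma, at almost every point we have $g_n=\Pi_nf-v_n$ for all large $n$. Finally, $\Pi_nf\to f$ a.e. by Lebesgue's differentiation theorem. □

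## 4 Divergence of best approximations

A subset of a Banach space is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a subset is dense.

**Theorem 4.1** *Let $d\ge2$, let $W$ be lacunary but not thin, and let $X$ be $\mathcal C([0,1]^d)$ or $\mathcal L_2([0,1]^d)$. For all $f$ in a residual subset of $X$, the best approximation $g_n$ is unique for every $n$, and*
$$\limsup_{n\in W}g_n(\mathbf x)=+\infty,\qquad\liminf_{n\in W}g_n(\mathbf x)=-\infty\qquad\text{for almost every }\mathbf x\in[0,1]^d .$$

We shall make best approximations imitate the partial sums of an arbitrary trigonometric polynomial, taken in an arbitrary order. Four lemmas are needed. The first locates a best approximation when the target splits into a part that is easy to approximate and a part that is almost orthogonal to all networks of comparable width.

**Lemma 4.2** *Suppose that $E_n(h)\le\eta$ and that $|\langle f-h,g\rangle|\le\eta\|g\|$ for all $g\in span_{2n}H_d$. Then every best approximation $g_n$ of $f$ satisfies $\|g_n-h\|\le5\eta$.*

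**Proof.** Take $h'\in span_nH_d$ with $\|h-h'\|\le\eta$. Expanding $\|f-g_n\|^2\le\|f-h'\|^2$ gives
$$\|g_n-h'\|^2\le2\langle f-h',g_n-h'\rangle\le4\eta\|g_n-h'\| .$$
Hence $\|g_n-h'\|\le4\eta$. □

As in [5], we must allow for very large output weights that nearly cancel. The next lemma shows that a test function which almost annihilates every unit of a network also almost annihilates the network, whatever its weights.

**Lemma 4.3** *Let $g=\sum_{j=1}^na_j\chi_{G_j}$, where the $G_j$ are half-planes. Let $\Delta$ be a disc and $2\Delta$ the concentric disc of twice the radius. Let $k$ be a bounded function supported in $\Delta$, with $\int k=0$ and $|\int_{G_j}k|\le\delta$ for all $j$. Then*
$$\Big|\int kg\Big|\le Cn^4(\delta\|k\|_\infty)^{1/2}\|g\|_{\mathcal L_2(2\Delta)} .$$

**Proof.** The statement is invariant under translations and dilations, so let $\Delta$ be the unit disc. Put $F(G)=\int_Gk$, and note that $F$ changes sign when $G$ is replaced by its complement. By collecting terms and allowing an additive constant in $g$, we may assume that the boundary lines are distinct.

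The distances from the origin to these lines and to their intersection points take at most $n^2$ values. Hence, with $w=1/(6n^2)$, some interval $(r_0,r_0+3w)\subset(1,2)$ contains none of these values. Lines at distance greater than $r_0$ meet neither $\Delta$ nor the annulus $r_0<r<r_0+3w$, and they contribute nothing to $\int kg$. Let $m$ be the number of remaining lines. We may assume $m\ge1$.

These lines bound $2m$ half-planes, each having the form $\{r\cos(\theta-\alpha)\ge h\}$ in polar coordinates, with $|h|\le r_0$. Traversed counterclockwise, a circle of radius $r$ in the annulus enters such a half-plane at the angle
$$\theta(r)=\alpha-\pi/2+\arcsin(h/r).$$
No two lines meet in the annulus, so the cyclic order of the entry angles does not depend on $r$. List the half-planes in this order as $L_1,\dots,L_{2m}$, with parameters $(\alpha_j,h_j)$ chosen so that
$$\theta_1<\dots<\theta_{2m}<\theta_{2m+1}:=\theta_1+2\pi .$$

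On the cell $S_j=\{\theta_j(r)<\theta<\theta_{j+1}(r)\}$ of the annulus, $g$ has a constant value $b_j$. The jump of $g$ is $a_l$ on entering $G_l$ and $-a_l$ on entering its complement. Thus, with cyclic indices,
$$2\int kg=\sum_j(b_j-b_{j-1})F(L_j)=\sum_jb_j\big(F(L_j)-F(L_{j+1})\big). \tag{2}$$

Fix $j$, and put $\gamma=\theta_{j+1}-\theta_j>0$ and $\beta=\mu(S_j)/w$. Since $\mu(S_j)\ge\int\gamma(r)\,dr$, there are $r_1$ in the first third and $r_2$ in the last third of $(r_0,r_0+3w)$ with $\gamma(r_1),\gamma(r_2)\le\beta$. The function $\Phi(h)=\arcsin(h/r_1)-\arcsin(h/r_2)$ satisfies
$$\Phi'(h)=\int_{r_1}^{r_2}r(r^2-h^2)^{-3/2}dr\ge w/4\qquad(|h|\le r_0).$$
As $\Phi(h_{j+1})-\Phi(h_j)=\gamma(r_1)-\gamma(r_2)$, it follows that $|h_{j+1}-h_j|\le4\beta/w$. The derivative of $\arcsin(h/r_2)$ is at most $1/w$ for $|h|\le r_0$, so also $|\alpha_{j+1}-\alpha_j|\le\beta+4\beta/w^2$.

Consequently the part of $\Delta$ that lies in exactly one of $L_j$, $L_{j+1}$ has measure at most $C\beta/w^2\le Cn^6\mu(S_j)$. Hence
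$$|F(L_j)-F(L_{j+1})|\le\min\{2\delta,\ Cn^6\|k\|_\infty\mu(S_j)\}\le Cn^3\big(\delta\|k\|_\infty\mu(S_j)\big)^{1/2}.$$
Insert this in (2) and use $\sum_j|b_j|\mu(S_j)^{1/2}\le(2n)^{1/2}\|g\|_{\mathcal L_2(2\Delta)}$. □

By Lemma 2.1, a plane wave of frequency $T$ can be approximated with about $T$ units. The third lemma shows that waves in different directions cannot share this cost. Its proof uses directional filters of the kind familiar from ridgelet analysis [1].

**Lemma 4.4** *Let $d\ge2$, let $T$ be sufficiently large, and let $n\le T^2$. Let $\Xi\subset\mathbb R^2$ consist of vectors with $T\le|\xi|\le2T$, any two of which span lines making an angle of at least $T^{-1/2}$. If $u(\mathbf x)=\sum_{\xi\in\Xi}c_\xi e(\xi_1x_1+\xi_2x_2)$, then for all $g\in span_nH_d$,*
$$|\langle u,g\rangle|\le C\Big(\|c\|_{\ell_\infty}\sqrt{n/T}+\|c\|_{\ell_2}T^{-1/8}\Big)\|g\| .$$

**Proof.** Fixing $x_3,\dots,x_d$ turns $g$ into an element of $span_nH_2$. So by Fubini's theorem and the Cauchy–Schwarz inequality it suffices to treat $d=2$. Assume $\|g\|=1$, and note that $card\,\Xi\le\pi T^{1/2}$.

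We first construct the filters. Let $\psi$ be the derivative of order $102$ of a nonzero, nonnegative, even, smooth function supported in $[-1/10,1/10]$. Then $\hat\psi$ is real and even, vanishes to order $102$ at the origin, and has no zero in $[1,2]$. Let $\zeta$ be smooth and supported in $(-1/2,1/2)$, with $0\le\zeta\le1$ and $\zeta(0)=1$. For $\xi\in\Xi$ with polar angle $\theta_\xi$, put
$$\zeta_\xi(\theta)=\sum_{l\in\mathbb Z}\zeta\big(T^{1/2}(\theta-\theta_\xi-l\pi)\big).$$
These functions have disjoint supports. Define $\kappa_\xi$ on $\mathbb R^2$ by
$$\hat\kappa_\xi(t\cos\theta,t\sin\theta)=\hat\psi(t/T)\,\zeta_\xi(\theta)\qquad(t\in\mathbb R).$$

For $0\le l\le100$, the derivatives of $\hat\kappa_\xi$ of order $l$ are continuous and bounded by $CT^{-l/2}(1+|t|/T)^{-3}$. Therefore $\|\kappa_\xi\|_\infty\le CT^2$, and by Plancherel's theorem $|\mathbf x|^{100}\kappa_\xi$ has norm at most $CT^{-49}$ in $\mathcal L_2(\mathbb R^2)$. With $r=T^{-1/4}$, the Cauchy–Schwarz inequality gives
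$$\int_{|\mathbf x|>r}|\kappa_\xi|\le Cr^{-99}T^{-49}\le CT^{-24}.$$
Also $\int\kappa_\xi=0$. By the Fourier slice theorem,
$$\int_{x_1\cos\theta+x_2\sin\theta\ge h}\kappa_\xi=\zeta_\xi(\theta)\int_{Th}^\infty\psi . \tag{3}$$
This vanishes if $\zeta_\xi(\theta)=0$ or $|h|\ge1/T$.

Let $k_\xi$ equal $\kappa_\xi$ minus its average on the disc $|\mathbf x|\le r$, and let it vanish outside that disc. Then
$$\int k_\xi=0,\qquad\|k_\xi\|_\infty\le CT^2,\qquad\|k_\xi-\kappa_\xi\|_1\le CT^{-24}.$$
It follows that $\sum_\xi|\hat k_\xi|^2\le C$ everywhere, and that $|\hat k_\xi(\xi)|\ge1/C$ for large $T$. Extend $g$ by zero outside the square and put $F_\xi=k_\xi*g$. With norms taken over $\mathbb R^2$,
$$\sum_\xi\|F_\xi\|_2^2\le C,\qquad|\hat g(\xi)|\le C\|F_\xi\|_1 . \tag{4}$$

Fix a representation of $g$ with $n$ units. Let $n_\xi$ be the number of its boundary lines whose normal angle $\theta$ satisfies $\zeta_\xi(\theta)\ne0$. Then $\sum n_\xi\le n$. Let $Z_\xi$ consist of the points of the square within $1/T$ of one of these $n_\xi$ lines, together with all points within $2r$ of the boundary of the square. Then $\mu(Z_\xi)\le C(n_\xi/T+r)$.

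Let $\mathbf x\notin Z_\xi$. If $\mathbf x$ is outside the square, then $F_\xi(\mathbf x)=0$. If it is inside, then the disc of radius $2r$ about $\mathbf x$ is contained in the square. By (3), Lemma 4.3 applies to $k_\xi(\mathbf x-\cdot)$ with $\delta=CT^{-24}$, and it gives
$$|F_\xi(\mathbf x)|\le Cn^4T^{-11}\le CT^{-3}.$$
Thus by (4),
$$|\hat g(\xi)|\le C\big(\sqrt{n_\xi/T}+T^{-1/8}\big)\|F_\xi\|_2+CT^{-3}.$$
Multiply by $|c_\xi|$, sum over $\Xi$, and apply the Cauchy–Schwarz inequality together with (4). □

The last lemma is a finite form of Olevskii's theorem on rearranged Fourier series (see [10]). The tree argument is classical, and we include it for completeness. Here $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 4.5** *For all $\tau,L>0$ there is a trigonometric polynomial $P(\mathbf z)=\sum_{k=1}^Ka_ke(\gamma_k\cdot\mathbf z)$ on some torus $\mathbb T^J$, with distinct $\gamma_k\in\mathbb Z^J$, such that $\|P\|_\infty\le\tau$ and the partial sums $P_m(\mathbf z)=\sum_{k\le m}a_ke(\gamma_k\cdot\mathbf z)$ satisfy $\max_m|P_m|\ge L$ on a set of measure at least $1/2$.*

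**Proof.** Let $b$ be a large integer. Introduce a variable $z_I\in\mathbb T$ for each word $I$ of length less than $b^2$ in the letters $\pm1$. Let $r_I=1$ if $z_I\in[0,1/2)$, and let $r_I=-1$ otherwise. A point $\mathbf z$ determines a path that starts at the empty word and, on reaching $I$, appends the letter $r_I$. The letters appended are independent fair signs.

Call $I$ *live* if the sum of the letters of each of its prefixes, including $I$ itself, has modulus less than $2b$. For live $I$, let $h_I$ equal $r_I$ when the path visits $I$, and zero otherwise. Then $\sum h_I$ is a random walk stopped at $\pm2b$, so $|\sum h_I|\le2b$. Each $h_I$ depends only on the variables indexed by prefixes of $I$ and has mean zero in $z_I$. Hence the $h_I$ have disjoint spectra.

Order the words $I=(\epsilon_1,\dots,\epsilon_l)$ by the value of $\sum\epsilon_j2^{-j}$. A proper prefix of $I$ precedes $I$ exactly when the next letter of $I$ is $+1$. By Kolmogorov's inequality, with probability at least $3/4$ the path reaches a live word $I$ of length $b^2-1$. In that case $\sum_{I'<I}h_{I'}(\mathbf z)$ is the number of letters $+1$ in $I$, which is at least $(b^2-1-2b)/2$.

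Replace all the $h_I$ by their Fejér means of one sufficiently high order. The spectra remain disjoint and the sum remains bounded by $2b$. By convergence in $\mathcal L_2$, the maximum of the partial sums exceeds $b^2/4$ on a set of measure at least $1/2$. List the terms of these polynomials in the order of the words, multiply by $\tau/(2b)$, and take $b\ge8L/\tau$. □

**Proof of Theorem 4.1**

For a dyadic cube $D\subseteq[0,1]^d$ and a positive integer $M$, let $\mathcal O(D,M)$ be the interior in $X$ of the set of those $f$ for which every choice of best approximations satisfies
$$\mu\{\mathbf x\in D:\sup_{n\in W}g_n(\mathbf x)>M\}\ge\mu(D)/16. \tag{5}$$
We shall show that $\mathcal O(D,M)$ is dense. Fix a continuous $f_0$ and $\tau\in(0,1)$. It is enough to find a continuous member of $\mathcal O(D,M)$ within uniform distance $\tau$ of $f_0$.

*Choice of parameters.* Take $P$ from Lemma 4.5 with $L=2(M+\|f_0\|_\infty+1)$. Then $K\ge2$ and $|a_k|\le1$. Choose $\omega\in\mathbb Z^J$ so that the integers $\lambda_k=\gamma_k\cdot\omega$ are distinct. Choose $\eta>0$ and then a positive integer $A$ with
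$$K(15\eta)^2\le\mu(D)/16,\qquad\sqrt{2/A}\le\eta/K .$$
Let $\rho>2+\max_{j,k}|\lambda_j-\lambda_k|$ be large in terms of these data.

There are $n_1<\dots<n_K$ in $W$, with $n_1$ arbitrarily large, such that
$$n_{k+1}\ge\rho n_k,\qquad n_K\le n_1^{1+1/(10K)}. \tag{6}$$
Indeed, $[t,t^2]$ is covered by a number, depending only on $K$, of intervals $[a,a^{1+1/(10K)}]$. As $W$ is not thin, intervals of the latter form contain arbitrarily many elements of $W$. As $W$ is lacunary, keeping every $l$-th of these elements, for a suitable fixed $l$, gives (6).

By Bertrand's postulate we can choose primes $p_k$ with $\rho n_K/n_k<p_k\le2\rho n_K/n_k$. They are distinct and exceed $\rho$. Put
$$Q=p_1\cdots p_K,\qquad Q_k=Q/p_k,\qquad T=\sqrt\rho\,n_K/Q .$$
Then
$$\frac{n_k}{2\sqrt\rho}\le TQ_k\le\frac{n_k}{\sqrt\rho}. \tag{7}$$
By (6), $Q\le(2\rho)^Kn_1^{1/10}$ and $T\ge n_1/Q$. Thus, once $\rho$ is fixed, taking $n_1$ large makes $T$ as large as we wish and ensures that
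$$2n_K\le T^2,\qquad2AQ\le T^{1/2}. \tag{8}$$

*The perturbation.* For $l\in\mathbb Z$ and $\mathbf x\in[0,1]^d$ define
$$v_k(l)=e\Big(l^2\sum_{j=1}^K\frac{\lambda_k-\lambda_j}{p_j}\Big),\qquad U_k(\mathbf x)=e(Tx_1)\,v_k(\lfloor Tx_2/A\rfloor).$$
For a point $\mathbf z\in\mathbb T^J$ to be chosen, let $u_k=\mathrm{Re}\big(a_ke(\gamma_k\cdot\mathbf z)U_k\big)$ and $u=u_1+\dots+u_K$. Writing $l=\lfloor Tx_2/A\rfloor$, $t_l=l^2\sum_j1/p_j$, and $s_l=l^2\sum_j\lambda_j/p_j$, we have
$$\sum_{k\le m}u_k(\mathbf x)=\mathrm{Re}\big(e(Tx_1-s_l)\,P_m(\mathbf z+t_l\omega)\big). \tag{9}$$
In particular $|u|\le\tau$.

By Fubini's theorem we can fix $\mathbf z$ so that $\max_m|P_m(\mathbf z+t_l\omega)|\ge L$ for at least half of the points $x_2$ in the second side of $D$. For such $x_2$ and a maximizing $m$, the right side of (9) is at least $L/2$ on a third of each period in $x_1$. So for large $T$,
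$$\mu\Big\{\mathbf x\in D:\max_m\sum_{k\le m}u_k(\mathbf x)\ge L/2\Big\}\ge\mu(D)/8. \tag{10}$$

*The spectrum of $U_k$.* The term $j=k$ in the definition of $v_k$ vanishes, so $v_k(l)=e(b_kl^2/Q_k)$ for an integer $b_k$. This integer is prime to $Q_k$, because $0<|\lambda_k-\lambda_j|<p_j$ for $j\ne k$. Since $Q_k$ is odd, the formula for the modulus of a quadratic Gauss sum shows that all normalized discrete Fourier coefficients of the $Q_k$-periodic sequence $v_k$ have modulus $Q_k^{-1/2}$.

As a function of $x_2$, $U_k$ has period $AQ_k/T\le1$. Apply Lemma 2.2 in this variable, after rescaling, with $B=Q_k$. We obtain
$$\tilde U_k(\mathbf x)=\sum_{|j|\le AQ_k}c_{j}\,e\Big(Tx_1+\frac{jT}{AQ_k}x_2\Big),$$
where
$$\|c\|_{\ell_\infty}\le Q_k^{-1/2},\qquad\|c\|_{\ell_2}\le1,\qquad\|U_k-\tilde U_k\|\le\sqrt{2/A}\le\eta/K .$$
The factor $2$ allows for an incomplete period. The frequencies of $\tilde U_k$ have length between $T$ and $2T$. The angles between the lines they span are at least $1/(2AQ_k)$, which is at least $T^{-1/2}$ by (8).

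*The best approximations.* Fix $m\le K$ and put $h_m=f_0+u_1+\dots+u_m$. By Lemma 2.1 and (7), each $u_k$ lies within $2\eta/K$ of a network of width at most
$$CA^2TQ_k\le CA^2n_k/\sqrt\rho\le n_k/(2K),$$
provided $\rho$ is large. For large $n_1$, the function $f_0$ lies within $\eta$ of a network of width at most $n_1/2$. Hence
$$E_{n_m}(h_m)\le3\eta. \tag{11}$$

If $k>m$, then $2n_m/(TQ_k)\le4/\sqrt\rho$ by (6) and (7). Lemma 4.4 applies in view of (8). It shows that for all $g\in span_{2n_m}H_d$,
$$|\langle u_k,g\rangle|\le\big(\eta/K+C\rho^{-1/4}+CT^{-1/8}\big)\|g\|\le(2\eta/K)\|g\|,$$
again provided $\rho$ and then $n_1$ are large.

Now let $f$ be any function with $\|f-f_0-u\|<\eta$. Then $|\langle f-h_m,g\rangle|\le3\eta\|g\|$ for all $g\in span_{2n_m}H_d$. By (11) and Lemma 4.2, all best approximations of $f$ satisfy
$$\|g_{n_m}-h_m\|\le15\eta\qquad(m=1,\dots,K).$$
So $|g_{n_m}-h_m|<1$ for all $m$, outside a set of measure at most $K(15\eta)^2\le\mu(D)/16$. Together with (10) and the choice of $L$, this gives (5).

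The condition $\|f-f_0-u\|<\eta$ defines an open subset of $X$, which is therefore contained in $\mathcal O(D,M)$. There is a continuous $u'$ with $|u'|\le\tau$ and $\|u'-u\|<\eta$. Then $f_0+u'\in\mathcal O(D,M)$, and density is proved.

*Conclusion.* Suppose that $f$ belongs to all of the countably many sets $\mathcal O(D,M)$. By (5) and Lebesgue's density theorem, $\sup_{n\in W}g_n>M$ a.e. for every $M$. Hence $\limsup_{n\in W}g_n=+\infty$ a.e. Requiring the same of $-f$ gives the assertion on the lower limit.

For uniqueness, observe that
$$\|f\|^2-E_n(f)^2=\sup\{2\langle f,g\rangle-\|g\|^2:g\in span_nH_d\}$$
is a continuous convex function of $f\in X$. Each best approximation $g_n$ supplies a subgradient $2\langle\cdot,g_n\rangle$ at $f$, and distinct best approximations supply distinct subgradients. By Mazur's theorem (see [12]), a continuous convex function on a separable Banach space is Gateaux differentiable on a residual set. On that set the subgradient is unique. Intersecting over $n$ completes the proof. □

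Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.6** *Let $d\ge2$ and let $W$ be lacunary. The following are equivalent.*

*(a) $W$ is thin.*

*(b) For every $f\in\mathcal L_2([0,1]^d)$, every choice of best approximations converges to $f$ a.e. along $W$.*

*(c) For every $f\in\mathcal C([0,1]^d)$, some choice of best approximations satisfies $\sup_{n\in W}|g_n|<\infty$ on a set of positive measure.*

For example, for $\beta>0$ the widths $\lfloor\exp\exp(j^\beta)\rfloor$ guarantee convergence a.e. exactly when $\beta\ge1$. The powers of two are lacunary and not thin. So for $d\ge2$ the full sequence $g_1,g_2,\dots$ diverges a.e. for a generic continuous function.

## 5 Discussion

Least squares approximations by trigonometric polynomials of degree $n$ on the circle converge a.e. by Carleson's theorem [2]. When $n$ terms may be chosen freely from an orthonormal basis, best approximation amounts to keeping the largest coefficients, and the answer depends on the basis. Tao [14] proved convergence a.e. of such thresholding for wavelets. Körner obtained divergence a.e. for the trigonometric system, first for a square-integrable function [6] and then for a continuous one [7].

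The plan of forcing an approximation procedure to follow a bad rearrangement is taken from Körner's work. For half-spaces, however, there is no orthogonality and no formula for a best approximation. Lemmas 4.2–4.4 take their place. The Gauss sums then assign each term of $P$ a prescribed cost in hidden units, while (9) preserves the size of all partial sums. The freedom to prescribe these costs leads to the exact condition on $W$.

Chui, Li, and Mhaskar [3] obtained a.e. convergent subsequences from bounded sequences of Heaviside networks. There the width is fixed, whereas here it tends to infinity and the set of widths is chosen before the target.

If $\sum_nE_n(f)^2<\infty$, then the whole sequence $g_n$ plainly converges to $f$ a.e. By Makovoz's estimate $E_n(f)=O(n^{-1/2-1/(2d)})$ [8], this covers all multiples of functions in the closed convex hull of $H_d\cup(-H_d)$. We do not know whether Hölder continuity of $f$ is enough.

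Our theorems also leave open the sets $W$ that are not thin but have only thin lacunary subsets, such as widely separated long runs of consecutive integers. The proofs use the inner product, so they do not cover the best $\mathcal L_p$-approximations of [5] for $p\ne2$. The same question can be asked for ReLU networks, for which optimal approximations of continuous targets were obtained by Dereich and Kassing [4].
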